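# THE NUMBER OF ITERATIONS IN A GENERALIZED MARKOV DECISION PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We bound the number of value iterations in Koehler's generalized Markov decision process. Fix a problem with m states, an accuracy, and a relative margin inside the set of convergent starting points. From distance M, the worst-case number of iterations is either O(log M) or of exact order $M^{2^{\nu-1}}$, where the integer $\nu\le m$ can be found by linear programming. There are problems with bounded integer data which converge from every starting point, yet need a number of iterations doubly exponential in m from the origin. For globally convergent problems, deciding whether the iteration from the origin ever selects a given non-optimal column is 2-EXPTIME-complete.*

**Résumé.** — *Pour un processus de décision markovien généralisé, une précision et une marge fixés, le nombre d'itérations à partir d'une distance M est, au pire, soit O(log M), soit d'ordre exact $M^{2^{\nu-1}}$. Il peut être doublement exponentiel en le nombre d'états, même si la convergence est globale.*

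## 1. INTRODUCTION

In this paper we ask how far the convergence theorems of Koehler [7, 8] can be made quantitative. Their motivation is that a linear program with Leontief constraints can be solved by value iteration, with no matrix inversion. They describe the set $C$ of starting points from which this works and, for irreducible problems, say when $C=R^m$. They do not say how long it takes.

Consider the iteration

$$v_1\leftarrow\max(-2,\;v_1-1),\qquad v_i\leftarrow\max(-2,\;v_i+v_{i-1}+1),\quad i=2,\dots,m. \tag{1.1}$$

It satisfies the standing conditions of [8] and reaches the solution from every starting point. From the origin, with $m=10$, it takes more than $10^{88}$ steps.

We show that (1.1) is the model for all problems of this kind. Each problem has a *depth* $\nu$, which is the size of a Jordan block. Consider starts at distance at most $M$ from the solution, with a fixed margin inside $C$, and a fixed accuracy. The worst-case number of iterations is $O(\log M)$ if $\nu=0$, and has exact order $M^{2^{\nu-1}}$ otherwise (Theorems 4.4 and 5.2). Thus the orders $M,M^2,M^4,\dots$ occur, while $M^3$ and $M\log M$ do not. The largest depth is $1$ for irreducible problems, $\lfloor m/2\rfloor$ in the setting of [7], and $m$ in that of [8]. Theorem 6.2 shows that the course of a globally convergent iteration cannot, in general, be predicted in less than doubly exponential time.

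For discounted processes the number of iterations is at most singly exponential in the length of the data [9], and finding the action selected at a given step is EXPTIME-complete [2]. Akian, Gaubert and Lemmens [1] give a qualitative stability theory for convex isotone maps. Jordan blocks govern the polynomial growth of the recursion without rewards, as shown by Rothblum [10], Sladký [12] and Zijm [14]. The layers of Section 3 are a variant of their decomposition.

Doubly exponential value iteration is known for concurrent games [6], and nested critical components cause a similar doubling of exponents in polynomial systems [4]. Those operators are not piecewise affine. Zuleger [15] obtains exact exponents for vector addition systems by pairing upper and lower bounds through Farkas' lemma, as we do. We know of no earlier determination of the order of the iteration count in the setting of [8].

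## 2. PROBLEM STATEMENT

We keep the notation of [8]. The linear program is

$$\text{Max } c'x\quad\text{S.T.}\quad Bx=b,\quad x\ge0, \tag{2.1}$$

with $b\ge0$. Each column of $B$ has at most one positive element, which is at most one, and $Bx>0$ for some $x\ge0$.

The $m$ rows are called *states*. The columns are divided into sets $A_1,\dots,A_m$, with $j\in A_i$ whenever $B_{ij}>0$. A non-positive column may be placed in any set, and is repeated if it serves several states. For $j\in A_i$ put $p_j=e_i-B_j$. A *policy* $\delta\in\Delta=\prod A_i$ gives the matrix $P_\delta$ with rows $p_{\delta(i)}'$. Let

$$\mathscr L(v)_i=\max_{j\in A_i}(p_j'v+c_j),\qquad D=\{v:\mathscr L(v)\le v\}.$$

We assume throughout the conditions of [8], where $\rho$ denotes spectral radius:

1. $P_\delta\ge0$ for all $\delta$;
2. $\rho(P_\delta)<1$ for some $\delta$;
3. $D\ne\emptyset$.

*Condition 4*, required in [7] but not in [8] or here, is that every $I-P_\delta$ has a positive diagonal.

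The following facts are known [3, 8]. The dual feasible set $D$ has a least element $v^*$, and $v^*=P_{\delta^*}v^*+c^{\delta^*}$ for a policy with $\rho(P_{\delta^*})<1$. The set $C=\{v:\mathscr L^n(v)\to v^*\}$ is convex and contains every vector lying below one of its members.

Convergence can be arbitrarily slow near the boundary of $C$, so we introduce a margin:

$$C_\eta=v^*+(1-\eta)(C-v^*),\qquad 0<\eta\le\tfrac12 .$$

Every interior point of $C$ lies in some $C_\eta$. If $C=R^m$, the margin is no restriction.

We use the maximum norm. Let $M\ge1$ and $0<\varepsilon\le\frac12$, and let $v$ range over the points of $C_\eta$ with $\|v-v^*\|\le M$. Define:

- $N(M,\eta,\varepsilon)$, the least $N$ such that $\|\mathscr L^n(v)-v^*\|\le\varepsilon$ for all these $v$ and all $n\ge N$;
- $H(M,\eta)$, the supremum of $\|\mathscr L^n(v)-v^*\|$ over these $v$ and all $n$.

Let $s_j=B_j'v^*-c_j\ge0$. Column $j$ is *tight* if $s_j=0$ and *non-optimal* otherwise. A policy is tight if all its columns are, so $\delta^*$ is tight. The error $u=v-v^*$ evolves under

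$$T(u)_i=\max_{j\in A_i}(p_j'u-s_j).$$

For a set $S$ of states, $P_\delta[S]$ is the principal submatrix and $\|u\|_S$ is the norm of the restriction of $u$. The operator $T_S$ on $R^S$ is obtained by setting the other coordinates to zero. Both $T$ and $T_S$ are isotone and convex and fix $0$. Hence

$$T_S(tu)\le tT_S(u),\qquad 0\le t\le1. \tag{2.2}$$

We write $e$ for a vector of ones and give an empty matrix spectral radius zero. The next lemma is standard (*see* [13] and [8, Prop. 3.1]).

**LEMMA 2.1:** *Let $S\neq\emptyset$.*

*(a) Let $\beta>0$, and let $\delta$ range over all policies, or over all tight policies. If always $\beta\rho(P_\delta[S])<1$, then one of the vectors $h=(I-\beta P_\delta[S])^{-1}e\ge e$ satisfies $h=e+\beta\max_\delta P_\delta[S]h$.*

*(b) If $\rho(P_\delta[S])\le1$ for all $\delta$, then some $d\ge0$, $d\neq0$, satisfies $P_\delta[S]d\le d$ for all $\delta$.*

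*(c) If $\rho(P_\delta[S])<1$ for all tight $\delta$, then $T_S(h)\le h-\gamma e$ for some $\gamma>0$ and $h\ge\gamma e$.*

*Proof:* (a) Choose the policy maximizing $e'h$. If some row could be improved, exchanging it would increase $e'h$.

(b) Take a limit point of $h/\|h\|$ in (a) as $\beta\uparrow1$.

(c) Take the vector of (a) for the tight policies and $\beta=1$, and multiply it by $\gamma$. The tight columns then satisfy the inequality. For small $\gamma$ the other columns have negative value at $h$. □

## 3. SPECTRAL AND GEOMETRIC PROPERTIES OF THE DEPTH

Draw an arc $i\to l$ if $(p_j)_l>0$ for some $j\in A_i$. A set of states is *closed* if no arc leaves it. A strongly connected component $\Gamma$ is *unstable* if $\rho(P_\delta[\Gamma])>1$ for some $\delta$, or $\rho(P_\delta[\Gamma])=1$ for some tight $\delta$.

Let $U$ be the smallest closed set containing the unstable components, and let $V$ be its complement. Since $V$ is a union of components that are not unstable,

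$$\rho(P_\delta[V])\le1\ \text{ for all }\delta,\qquad \rho(P_\delta[V])<1\ \text{ for tight }\delta. \tag{3.1}$$

Put $V_1=V$. As long as $\rho(P_\delta[V_r])=1$ for some $\delta$, consider the cone

$$\{d\ge0:\ P_\delta[V_r]d\le d\ \text{ for all }\delta\}. \tag{3.2}$$

Let the *layer* $S_r$ be the largest support of a vector in this cone, and put $V_{r+1}=V_r\setminus S_r$. By Lemma 2.1 (b), $S_r\ne\emptyset$. The number $\nu$ of layers produced is the **depth**. Thus $\rho(P_\delta[V_{\nu+1}])<1$ for all $\delta$. When $U=\emptyset$, the first cone is the recession cone of $D$.

If $d$ lies in (3.2) and $d_i=0$, no arc goes from $i$ to the support of $d$. So each set $Z_r=U\cup V_r$ is closed.

The vectors $d$ will give the upper bound. The following dual vectors will give the lower bound.

**LEMMA 3.1:** *Let $\nu\ge1$. There are non-zero vectors $x^1,\dots,x^\nu\ge0$, with $x^r$ supported on the columns of the states in $V_r$, such that*

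$$\sum_jx^r_jp_j\ge y^r+y^{r+1},\qquad s'x^r\le1. \tag{3.3}$$

*Here $y_i^r=\sum_{j\in A_i}x_j^r$ and $y^{\nu+1}=0$.*

*Proof:* Choose $\delta$ with $\rho(P_\delta[V_\nu])=1$. Placing a non-negative left Perron vector on the columns of $\delta$ gives $x^\nu$.

Let $r<\nu$ and suppose $x^{r+1}$ is known. Every $d$ in (3.2) vanishes on $V_{r+1}$, so $(y^{r+1})'d=0$. By Farkas' lemma there is $x^r\ge0$, supported on the columns of $V_r$, with $Bx^r\le-y^{r+1}$ on $V_r$. It is non-zero because $y^{r+1}$ is. This is the first inequality of (3.3) on $V_r$, and outside $V_r$ the right side of that inequality is zero.

Finally, multiply all the vectors by one small positive number. □

**PROPOSITION 3.2:** *(a) The depth is the largest size of a Jordan block for the eigenvalue 1 among the matrices $P_\delta[V]$ (zero if there is none).*

*(b) We have $\nu\le m$, and $\nu\le m/2$ under condition 4.*

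*(c) For rational data, $U$ and $\nu$ can be computed in polynomial time.*

*Proof:* (a) We may assume $\nu\ge1$. If $k$ is the size of the largest such block of a matrix $P$, then $\|(I-\beta P)^{-1}\|$ has order $(1-\beta)^{-k}$ as $\beta\uparrow1$.

Each $P_\delta[V]$ is block triangular with respect to $S_1,\dots,S_\nu,V_{\nu+1}$. For the last diagonal block the inverse stays bounded. For each other block it is $O((1-\beta)^{-1})$, since $P_\delta[S_r]d\le d$ for some $d>0$. Hence $k\le\nu$, and equality requires every $P_\delta[S_r]$ to have the eigenvalue 1.

Now take $h$ from Lemma 2.1 (a), with $S=V$ and all policies. Multiply $h_i\ge1+\beta p_j'h$ by $x_j^r$ and sum, regarding $h$ as zero on $U$. By (3.3),

$$(1-\beta)(y^r)'h\ge(y^r)'e+\beta(y^{r+1})'h .$$

So $\|h\|$ has order at least $(1-\beta)^{-\nu}$. A single policy supplies $h$ along some sequence $\beta\uparrow1$, and that policy has $k=\nu$.

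(b) The layers are non-empty. Under condition 4 a block $P_\delta[S_r]$ with eigenvalue 1 has at least two rows.

(c) Minimizing $e'v$ over $D$ gives $v^*$ and the tight columns. All (or all tight) matrices $P_\delta[S]$ have spectral radius below one exactly when $P_\delta[S]h\le h-e$ has a common solution $h\ge0$.

For a component $\Gamma$, all $P_\delta[\Gamma]$ have spectral radius at most one exactly when $P_\delta[\Gamma]d\le d$ has a common solution $d\ge e$. Indeed, strong connectivity makes the vector of Lemma 2.1 (b) positive.

These systems, like (3.2), have one inequality per column. Polynomially many linear programs therefore suffice. □

## 4. THE UPPER BOUND

Let $u^n=T^n(u^0)$ with $\|u^0\|\le M$. The constants $K\ge1$ and $\theta\in(0,1)$ depend only on the problem, and may be increased as we proceed. Since $\delta^*$ is tight,

$$u^n\ge P_{\delta^*}^nu^0\ge-KM\theta^ne. \tag{4.1}$$

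It remains to bound $u^n$ from above. We begin with $U$.

**LEMMA 4.1:** *There is a set $W\subseteq U$ such that $\rho(P_\delta[U\setminus W])<1$ for all tight $\delta$, and every orbit tending to zero satisfies*

$$\|u^n\|_U\le K(1+M\theta^n),\qquad \|u^n\|_W\le KM\theta^n .$$

*Proof:* Keep $\theta$ as in (4.1). Suppose $\rho=\rho(P_\delta[S])\ge1$ for some $S$ and $\delta$. A left Perron vector $\pi\ge0$, extended by zeros, satisfies $\pi'P_\delta\ge\rho\pi'$. With (4.1) this gives

$$\pi'u^{n+1}\ge\rho\,\pi'u^n-\pi's^\delta-KM\theta^n .$$

Iterating and using $u^n\to0$, we obtain

$$\pi'u^n\le KM\theta^n+\sum_{t\ge1}\rho^{-t}\pi's^\delta . \tag{4.2}$$

The sum is zero if $\delta$ is tight, and finite if $\rho>1$. By (4.1), each unstable component therefore contains a state $i$ with $u_i^n\le K(1+M\theta^n)$. This bound passes along arcs, because for $j\in A_i$

$$(p_j)_l\,u_l^n\le u_i^{n+1}+s_j+KM\theta^n .$$

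So it holds on all of $U$.

Let $W$ consist of the states $i\in U$ for which $u_i^n\le KM\theta^n$ holds, with some $K$, for all $M$, all $n$ and all orbits tending to zero. If a tight policy had $\rho(P_\delta[U\setminus W])\ge1$, then (4.1) and (4.2) would put the support of its vector $\pi$ inside $W$. This is a contradiction. □

**LEMMA 4.2:** *Suppose that $v^*+u^0\in C_\eta$, or that $u^0$ vanishes on $U$. Then for some $n_1\le K\log(M/\eta)$ and all $n$,*

$$\|u^n\|_{Z_{\nu+1}}\le Kg_n,\qquad\text{where } g_n=M\theta^n+\min(1,\theta^{\,n-n_1}).$$

*Proof:* We first work on the closed set $U$. In the second case $u^n$ is zero there. In the first case let $w^n=T^n(u^0/(1-\eta))$. Both orbits tend to zero, $\|w^0\|\le2M$, and (2.2) gives $u^n\le(1-\eta)w^n$. Put $X=U\setminus W$. If $X$ is empty, Lemma 4.1 gives the bound on $U$.

Otherwise take $h$ on $X$ from Lemma 2.1 (c), and extend it to $W$ by a small constant $\omega>0$. After halving $\gamma$ we have $T_U(h)\le h-\gamma e$ on $X$. By Lemma 4.1 there are a constant $K_0$ and an integer $n_0\le K\log(M/\eta)$ such that, for $n\ge n_0$,

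$$\|w^n\|_U\le K_0,\qquad \|u^n\|_W+\|w^n\|_W\le\eta\omega\theta^{\,n-n_0}. \tag{4.3}$$

Let $\lambda_n=\min\{1,\ \eta(1+\gamma/(2K_0))^{n-n_0}\}$. We claim that

$$u^n\le(1-\lambda_n)w^n+\lambda_nh\quad\text{on }U,\qquad n\ge n_0. \tag{4.4}$$

On $W$ this follows from (4.3), since $\lambda_n\ge\eta$. On $X$ it holds for $n=n_0$. If it holds for $n$, convexity gives, for $i\in X$,

$$u_i^{n+1}\le(1-\lambda_n)w_i^{n+1}+\lambda_nh_i-\lambda_n\gamma .$$

Replacing $\lambda_n$ by $\lambda_{n+1}$ in the first two terms lowers their sum by at most $(\lambda_{n+1}-\lambda_n)K_0\le\lambda_n\gamma$. This proves (4.4).

Let $n_1$ be the first index with $\lambda_{n_1}=1$. Then $n_1\le K\log(M/\eta)$ and $u^{n_1}\le h$ on $U$. Increase $\theta$ so that $h-\gamma e\le\theta h$. Induction, using (2.2) on $X$ and (4.3) on $W$, gives $u^n\le\theta^{\,n-n_1}h$ for $n\ge n_1$. With Lemma 4.1 for $n<n_1$, and (4.1), we get $\|u^n\|_U\le Kg_n$.

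Now let $S=V_{\nu+1}$, and put $\alpha=1+\max_je'p_j$. By Lemma 2.1 (a) there are $\bar h\ge e$ and $\theta_0\in(0,1)$ with $P_\delta[S]\bar h\le\theta_0\bar h$ for all $\delta$. So $u^n\le t_n\bar h$ on $S$, where

$$t_0=M,\qquad t_{n+1}=\theta_0t_n+\alpha\|u^n\|_U .$$

Take $\theta>\theta_0$. Since $g_{n+1}\ge\theta g_n$, induction gives $t_n\le Kg_n$ for a large enough $K$. □

Say that a set $Z$ *settles by* $Q\ge1$ if $\|u^n\|_Z\le Q$ for all $n$, and $\|u^n\|_Z\le\theta^{\,n-Q}$ for $n\ge Q$. This remains true when $Q$ or $\theta$ is increased. It implies

$$\sum_n\|u^n\|_Z\le KQ^2. \tag{4.5}$$

**LEMMA 4.3:** *Let $r\le\nu$ and $Q\ge M$. If $Z_{r+1}$ settles by $Q$ and $\sum_n\|u^n\|_{Z_{r+1}}\le Q$, then $Z_r$ settles by $KQ$.*

*Proof:* Write $S=S_r$ and $f_n=\|u^n\|_{Z_{r+1}}$. There is $d\ge e$ with $P_\delta[S]d\le d$ for all $\delta$. By (3.1) we may take $h$ and $\gamma$ from Lemma 2.1 (c). For $t\ge0$ put

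$$\phi(t)=td+\min(t,1)h .$$

By (2.2), $T_S(\phi(t))\le\phi(t)-\gamma\min(t,1)e$. The coordinates of $\phi$ have slopes between $1$ and $\|d\|+\|h\|$.

Let $\kappa=\gamma/(\|d\|+\|h\|)<1$ and define

$$t_0=M,\qquad t_{n+1}=t_n-\kappa\min(t_n,1)+\alpha f_n .$$

Every arc leaving $S$ ends in $Z_{r+1}$. Hence, by induction, on $S$ we have

$$u^{n+1}\le T_S(\phi(t_n))+\alpha f_ne\le\phi(t_{n+1}).$$

Also $t_n\le(1+\alpha)Q$ for all $n$.

Increase $\theta$ to at least $1-\kappa/2$. There is $n_2\le Q+K$ with $\alpha f_n\le\frac\kappa2\theta^{\,n-n_2}$ for $n\ge n_2$. From then on $t_n$ falls by at least $\kappa/2$ per step while it exceeds one. So $t_{n_3}\le1$ for some $n_3$ with $n_2\le n_3\le KQ$. Induction now gives $t_n\le\theta^{\,n-n_3}$ for $n\ge n_3$.

The result follows from $\phi(t)\le Kte$ and (4.1). □

**THEOREM 4.4:** *(a) If $\nu=0$, then $N(M,\eta,\varepsilon)\le K\log(M/(\eta\varepsilon))$.*

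*(b) If $\nu\ge1$ and $R=M+\log(1/\eta)$, then*

$$H(M,\eta)\le KR^{2^{\nu-1}},\qquad N(M,\eta,\varepsilon)\le K\left(R^{2^{\nu-1}}+\log(1/\varepsilon)\right).$$

*(c) Every vector agreeing with $v^*$ on $U$ lies in $C$, and $C$ is the whole space if and only if $U=\emptyset$.*

*Proof:* Part (a) is immediate from Lemma 4.2.

For (b), the same lemma shows that $Z_{\nu+1}$ meets both hypotheses of Lemma 4.3 with $Q=KR$. So $Z_\nu$ settles by $KR$. If $Z_{r+1}$ settles by $Q\ge M$, then (4.5) and Lemma 4.3 show that $Z_r$ settles by $KQ^2$. After $\nu-1$ such steps, the set $Z_1$ of all states settles by $KR^{2^{\nu-1}}$.

These arguments also apply when $u^0$ vanishes on $U$, which proves the first claim of (c). If $U\ne\emptyset$, take $\pi,\rho,\delta$ for an unstable component as in Lemma 4.1, and let $u^0=Me$. Then $u^n\ge0$, so $\pi'u^{n+1}\ge\rho\pi'u^n-\pi's^\delta$. For large $M$ the sequence $\pi'u^n$ is positive and non-decreasing, so $v^*+u^0\notin C$. □

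## 5. THE LOWER BOUND

In terms of the error, (1.1) is the chain

$$z_i^{n+1}=(z_i^n+z_{i-1}^n-1)^+\quad(i\ge1),\qquad z_0^n=0. \tag{5.1}$$

The origin corresponds to $z_i^0=2$ for all $i\ge1$.

**LEMMA 5.1:** *Start (5.1) at $z_i^0=M$, a positive integer. Put $\tau_0=0$ and $\tau_i=M+\sum_nz_{i-1}^n$. Then $z_i^n$ is non-decreasing up to $n=\tau_{i-1}$, and equals $(\tau_i-n)^+$ from then on. For fixed $i\ge1$,*

$$\tau_i\sim2(M/2)^{2^{i-1}}\qquad(M\to\infty).$$

*For $M=2$ and $i\ge4$ we have $\tau_i>(49/2)^{2^{i-4}}>2^{2^{i-2}}$.*

*Proof:* By induction, $z_{i-1}^n$ is a positive integer for $n<\tau_{i-1}$ and zero afterwards. So $z_i^n$ does not decrease until time $\tau_{i-1}$, when it equals $a_i=\tau_i-\tau_{i-1}$. It then falls by one per step.

We have $a_1=M$ and $a_{i+1}=M+\sum_{n<\tau_i}(z_i^n-1)$. Splitting the sum at $\tau_{i-1}$ gives

$$M+\tfrac12a_i(a_i-1)\ \le\ a_{i+1}\ \le\ M+\tfrac12a_i(a_i-1)+\tau_{i-1}a_i .$$

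Induction yields $a_i\sim\tau_i\sim2(M/2)^{2^{i-1}}$.

For $M=2$, direct calculation gives $(a_1,\dots,a_4)=(2,3,8,50)$. The left inequality gives $(a_{i+1}-1)/2\ge((a_i-1)/2)^2$, and the last claim follows. □

Every problem of depth $\nu$ dominates a chain of length $\nu$. This gives the converse of Theorem 4.4.

**THEOREM 5.2:** *If $\nu\ge1$, then for all sufficiently large $M$ and all $\eta,\varepsilon\in(0,\frac12]$,*

$$N(M,\eta,\varepsilon)\ge M^{2^{\nu-1}}/K,\qquad H(M,\eta)\ge M^{2^{\nu-1}}/K .$$

*Hence, for fixed $\eta$ and $\varepsilon$, both quantities have exact order $M^{2^{\nu-1}}$.*

*Proof:* Let $u^0$ equal $M$ on $V$ and zero on $U$. Theorem 4.4 (c) applies to every multiple of $u^0$, so $v^*+u^0\in C_\eta$. Also $u^n\ge0$ for all $n$.

Put $Y_r^n=(y^r)'u^n\ge0$. By Lemma 3.1,

$$Y_r^{n+1}\ge\sum_jx_j^r(p_j'u^n-s_j)\ge Y_r^n+Y_{r+1}^n-1 .$$

Start (5.1) at $\lfloor\min_{r\le\nu}Y_r^0\rfloor$, which is at least $M/K$ for large $M$. Induction on $n$ gives $Y_{\nu+1-i}^n\ge z_i^n$ for $1\le i\le\nu$.

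Take $n=\lfloor\tau_\nu/2\rfloor$, which is at least $\tau_{\nu-1}$ for large $M$. Then

$$\|u^n\|\ge\frac{Y_1^n}{e'y^1}\ge\frac{\tau_\nu}{2e'y^1}.$$

By Lemma 5.1, both $n$ and this lower bound have order $M^{2^{\nu-1}}$. □

The bounds of Proposition 3.2 (b) are attained with small data.

**THEOREM 5.3:** *For $m\ge4$ there is a problem of depth $m$ with $C=R^m$, at most two columns per state, elements of $B$ in $\{0,\pm1\}$ and elements of $c$ in $\{-2,\pm1\}$, such that*

$$\|\mathscr L^n(0)-v^*\|\ge1\qquad\text{for all }n\le2^{2^{m-2}}.$$

*For $m\ge8$ the same holds under condition 4, with $\lfloor m/2\rfloor$ in place of $m$ in the depth and in the bound on $n$.*

*Proof:* In (1.1), state $i$ has the column $e_i$ with reward $-2$. Its second column is $0$ with reward $-1$ if $i=1$, and $-e_{i-1}$ with reward $1$ otherwise. The first columns give $P_\delta=0$ and $v^*=-2e\in D$. Lemma 5.1 and isotonicity give $C=R^m$ and the bound on $n$. The second columns give a single Jordan block, so $\nu=m$.

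For condition 4, take a chain of length $\lfloor m/2\rfloor$ and give each state $i$ a twin $\bar\imath$. Use the rules

$$v_i\leftarrow\max(-2,\ v_{\bar\imath}+v_{i-1}+1),\qquad v_{\bar\imath}\leftarrow\max(-2,\ v_i+v_{i-1}+1),$$

reading $v_0$ as $-2$. If $m$ is odd, add an isolated state with value $-2$. Every $P_\delta$ now has zero diagonal. On vectors in which twins agree, the iteration is (1.1). Isotonicity again gives $C=R^m$, and Proposition 3.2 gives the depth. □

The power of $\log(1/\eta)$ in Theorem 4.4 cannot be lowered in general, as the following example shows. In a chain of length $\nu$, make $z_0$ a state with the rule $z_0\leftarrow(2z_0-4)^+$. Then $U=\{0\}$, the depth is $\nu$, and $C-v^*=\{z:z_0<4\}$.

Start from $z_0=4-8\eta$, with the other coordinates zero. Then $z_0^n\ge2$ up to time $n^*=\lfloor\log_2(1/\eta)\rfloor-2$. A coordinate gains at least one whenever its predecessor is at least two, so $z_i^{n^*}\ge n^*-2\nu$ for $1\le i\le\nu$. Lemma 5.1 gives, for small $\eta$,

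$$N(4,\eta,\tfrac12)\ge(\log(1/\eta))^{2^{\nu-1}}/K .$$

Notice that all these slow orbits start above $v^*$. By (4.1), a start below $v^*$, as proposed in [8], needs only $O(\log(M/\varepsilon))$ iterations. That choice therefore matters even when $C=R^m$.

## 6. THE IRREDUCIBLE AND REDUCIBLE CASES COMPARED

Assumption B of [8] is the irreducibility requirement that $B$ cannot be permuted into an essentially dynamic Leontief matrix. We use it only through [8, Lemma 4.1]: under this assumption, every non-zero $d\ge0$ with $P_\delta d\le d$ for all $\delta$ is positive.

**PROPOSITION 6.1:** *If Assumption B holds, or if some $d>0$ satisfies $P_\delta d\le d$ for all $\delta$, then $\nu\le1$.*

*Proof:* Let $\nu\ge1$. In the second case the restriction of $d$ to $V$ shows that $S_1=V$. In the first case extend a non-zero vector of the first cone (3.2) by zeros. Since $U$ is closed, it satisfies $P_\delta d\le d$ for all $\delta$. It is therefore positive, and again $S_1=V$. □

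These are the two hypotheses under which [8] gives criteria for $C=R^m$. Both force an iteration count at most linear in $M$. We now show that removing them also changes the computational complexity.

The *selection problem* is the following. We are given a rational problem with $C=R^m$ and a non-optimal column $j\in A_i$. We ask whether $j$ ever attains the maximum in state $i$ during the iteration from the origin. The restrictions on the input can be checked in polynomial time, by Proposition 3.2 and Theorem 4.4. The corresponding question for the simplex method is studied in [5].

**THEOREM 6.2:** *The selection problem is 2-EXPTIME-complete. For problems of bounded depth, and in particular under Assumption B, it lies in EXPTIME.*

*Proof:* Let $\ell$ be the length of the input. Since $U=\emptyset$, Lemma 4.1 is not needed. The constants in (4.1) and in Lemmas 4.2 and 4.3 come from $\alpha$ and from the quantities $d,h,\bar h,\gamma$. These may be taken as basic solutions of linear systems of polynomial size. So at each use $K$ and $1/(1-\theta)$ are at most $2^{\mathrm{poly}(\ell)}$, as is $\|v^*\|$.

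The proof of Theorem 4.4 then shows that $2\alpha\|u^n\|<s_j$ for all $n\ge2^{2^\nu\mathrm{poly}(\ell)}$. From then on a tight column beats $j$. Each exact iteration adds polynomially many digits, so simulation proves both upper bounds.

For hardness, fix a language in 2-EXPTIME. Take a Turing machine which halts in doubly exponential time on its members and does not halt on other words.

We use the simulation theorem of Siegelmann and Sontag [11]. It supplies a fixed rational matrix $J$ and vector $a$ and, in polynomial time from the input word, a rational vector $\xi^0$. Consider

$$\xi^{n+1}=\sigma(J\xi^n+a),\qquad\sigma(t)=t^+-(t-1)^+,$$

with $\sigma$ applied to each coordinate. If the machine does not halt, a designated coordinate $\xi_1^n$ is zero for all $n\ge1$. If it halts, then $\xi_1^n=1$ for some $n\ge1$ bounded by a polynomial in the running time and the length of the word.

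Form the vector

$$\zeta^n=(J\xi^n+a,\ \ J\xi^n+a-e,\ \ 1,\ \ 2\xi_1^n-1)\in R^q,$$

with last coordinate $-1$ when $n=0$. Then $\zeta^{n+1}=E(\zeta^n)^+$ for a fixed rational matrix $E$. Positive scaling of $E$ and $\zeta^0$ changes no signs. We may thus assume that $\|\zeta^0\|\le1$ and that the absolute row sums of $E$ are at most one. The coordinate $\zeta_q^n$ is always negative if the machine does not halt, and is positive at the time just described if it does.

We remove the negative coefficients by carrying an offset, a device used for value iteration in [2]. Write $E=E^+-E^-$ and $r=e-(E^++E^-)e\ge0$. With $\vee$ denoting the coordinatewise maximum, put

$$G(x,y)=\big(E^+(x\vee y)+E^-y+y_1r,\ \ E^+y+E^-(x\vee y)+y_1r\big).$$

The difference of the two halves is $E(x-y)^+$. Each coordinate of $G$ is a maximum of at most $2^q$ linear forms, each with non-negative coefficients summing to one. Hence $G$ preserves $[0,1]^{2q}$ and $G(w+te)=G(w)+te$. With $\bar w=((\zeta^0)^+,(-\zeta^0)^+)$, the two halves of $G^n(\bar w)$ differ by $\zeta^n$.

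Now define $T$ by a chain (5.1) of length $k$, together with $2q$ states $w=(x,y)$ and one further state $o$:

$$w\leftarrow\big(G(w)+(z_k-1)e\big)^+,\qquad o\leftarrow\max(0,\ x_q-2,\ y_q-2).$$

Let $u^0$ have $z_i=2$, $w=\bar w+2e$ and $o=0$. Choose the rewards $c_j=-B_j'u^0-s_j$. The branches with value zero form a tight policy with $P_\delta=0$. So conditions 1 to 3 hold, $v^*=-u^0$, and $u^0$ is the error at the origin.

From any start the chain reaches zero. The largest coordinate of $w$ then falls by at least one per step until it is zero, and $o$ follows. Thus $C=R^m$.

From $u^0$, Lemma 5.1 and induction give

$$w^n=G^n(\bar w)+z_{k+1}^ne\quad(n\le\tau_{k+1}),\qquad w^n=0\quad(n>\tau_{k+1}),$$

where $z_{k+1}$ is the next sequence of (5.1). Since $\tau_k>2^{2^{k-2}}$, we can choose $k$ polynomial in the length of the word so that halting, if it occurs, is signalled at some $n\le\tau_k$.

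Let $j$ be the column of the branch $x_q-2$, so that $s_j=2$. If the machine halts, then at the signalling time $x_q>y_q\ge z_{k+1}^n\ge2$, and $j$ is the unique maximizer. If it does not halt, then $x_q<y_q$ up to time $\tau_{k+1}$ and $x_q=0$ afterwards. In that case $j$ never attains the maximum. □
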